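# A short proof of performance recovery for dual ascent distributed Kalman filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the performance recovery theorem of Ryu and Back for their dual ascent distributed Kalman filter. The system is linear, time invariant and collectively detectable, with positive definite noise covariances. The network is undirected and connected, and the gains obey the original bounds. For any number of subiterations, the local covariances converge to the centralized steady-state covariance provided that they remain positive definite, a condition also needed in the original work. For sufficiently many subiterations this condition holds automatically, and the bias of every estimator tends to zero. Both convergences are exponential. Apart from elementary linear algebra, the proof uses only the existence of a solution to the algebraic Riccati equation.

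## 1 Introduction

When a large process is watched by many sensors, sending every measurement to one place is costly and fragile. Distributed Kalman filtering (DKF) replaces the fusion center by local estimators that communicate with their neighbors. The basic question is how much of the behavior of centralized Kalman filtering (CKF) survives when only finitely many messages are exchanged per sample.

Many DKF algorithms are built on average consensus [3,4,5]. For such filters it is well understood that CKF is approached as the number of consensus steps grows [4,6], and Qian et al. [7] show that the gap decays exponentially. Ryu and Back [1,2] took another route. They wrote the correction step as a consensus optimization problem and solved it by dual ascent, calling the resulting filter DA-DKF. The main result of [1], called performance recovery, has two parts: the local covariances converge to that of CKF [1, Theorem 9], and the estimates are asymptotically unbiased when there are enough subiterations [1, Theorem 12].

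The proof in [1] is long. It first bounds the covariances and then estimates products of time-varying closed-loop matrices. For the estimates, it splits the error into two components and builds a multi-step Lyapunov function using the observability matrix. The later ADMM filter of Iqbal, Kumar and Särkkä [8] refers to [1] for the covariances and starts from the same Lyapunov function. We know of no shorter proof in the literature.

In this paper, both parts are derived from one inequality, (3) below, which says that process noise makes up a fixed fraction of the steady-state covariance. For the covariances, it gives a scalar contraction with no need for a priori bounds. For the estimates, we write the mean error as a single linear recursion. Its matrix, evaluated at the steady state, tends to the CKF error matrix as the number of subiterations grows, and (3) makes that limit a contraction. The argument also gives exponential rates. It needs only detectability, an extension listed as future work in [1].

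The tools have precedents. The scaling step for the covariances is an elementary case of the contraction of Riccati maps in the Thompson metric [9,10,11], and a similar step is used for value iteration in [12]. The spectral analysis of dual ascent is standard and is applied to the dual variable in [1,2]. Expressing the fused information as a scalar combination of local terms appears in [7], as does the constant $\sqrt\rho$ below as a bound on the spectral radius of CKF [7, Lemma 6]. Our contribution is the reduction of the whole theorem to these few steps.

Sections 2 and 3 recall the problem and the algorithm, and Section 4 proves the theorem. Section 5 works out two small examples, and Section 6 concludes.

**Notation.** Semicolons denote vertical stacking, and $\operatorname{diag}_i\{A_i\}$ is block diagonal with blocks $A_1,\dots,A_N$. The all-ones vector is $1_N$, and $\mathbf 1=1_N\otimes I_n$. Symmetric matrices are compared in the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm.

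## 2 Distributed Kalman Filtering as Consensus Optimization

The state $x_k\in\mathbb R^n$ and the measurements satisfy
$$
x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_ix_k+v_{i,k},\quad i=1,\dots,N. \tag{1}
$$
The initial state is Gaussian. The noises are zero-mean, white and Gaussian, with covariances $Q>0$ and $R_i>0$, and are uncorrelated with each other and with $x_0$. Put
$$
H=[H_1;\cdots;H_N],\qquad \Omega_i=H_i^\top R_i^{-1}H_i,\qquad \Omega=[\Omega_1;\cdots;\Omega_N],\qquad \Theta^\dagger=\sum_i\Omega_i .
$$

**Assumption 1.** $(F,H)$ is detectable.

This includes the observable case treated in [1]. The matrix $F$ may be singular, and no single pair $(F,H_i)$ has to be detectable.

We quote one classical fact [13, Chapter 4]: under Assumption 1, with $Q>0$ and $R_i>0$, the algebraic Riccati equation of CKF has a unique positive definite solution $P^*$. In information form, this equation reads
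$$
P^*=FSF^\top+Q,\qquad S:=(P^{*-1}+\Theta^\dagger)^{-1}. \tag{2}
$$
Since $0<Q\le P^*$, the number $\rho:=1-1/(\|Q^{-1}\|\,\|P^*\|)$ lies in $[0,1)$, and $Q\ge(1-\rho)P^*$. Hence
$$
FSF^\top\le\rho P^*. \tag{3}
$$

The estimators communicate over a weighted graph with Laplacian $L$. We write $\mathbb L=L\otimes I_n$.

**Assumption 2.** The graph is undirected and connected, and $\|L\|\le\bar\sigma$.

Thus $\mathbb L$ is symmetric and its kernel is the range of $\mathbf 1$. The consensus problems in [1] have the form
$$
\text{minimize }\ \tfrac12z^\top C^{-1}z-b^\top z\quad\text{subject to }\ \mathbb Lz=0, \tag{P}
$$
with $C>0$. The minimizer is
$$
z^*=\mathbf 1(\mathbf 1^\top C^{-1}\mathbf 1)^{-1}\mathbf 1^\top b. \tag{4}
$$

There are two instances. Let $\hat x_{k|k-1}$ be the stack of the local predictions $\hat x_{i,k|k-1}$, and let $P_{i,k|k-1}$ be the local predicted covariances. The correction of the estimates is (P) with the data $(C_k,b_k)$ given by
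$$
\begin{aligned}
B_k&=\operatorname{diag}_i\{(NP_{i,k|k-1})^{-1}\},\qquad C_k=(\operatorname{diag}_i\{\Omega_i\}+B_k)^{-1},\\
b_k&=[H_1^\top R_1^{-1}y_{1,k};\cdots;H_N^\top R_N^{-1}y_{N,k}]+B_k\hat x_{k|k-1}.
\end{aligned} \tag{5}
$$
The computation of $\Theta^\dagger$ is (P), column by column, with $C=I$ and $b=N\Omega$.

## 3 The Dual Ascent Distributed Kalman Filter

Dual ascent [14] for (P), with a gain matrix $D>0$ and a starting point $z_0$, is
$$
\lambda_{l+1}=\lambda_l+D\mathbb Lz_l,\qquad z_{l+1}=C(b-\mathbb L\lambda_{l+1}),\qquad \lambda_0=0. \tag{6}
$$
We allow $b$ and $z_0$ to have several columns, and the block size $n$ is arbitrary.

**Lemma 1.** *For $l\ge1$, the iteration (6) gives*
$$
z_l=(I-C\mathbb LD\mathbb L)^{l-1}C(b-\mathbb LD\mathbb Lz_0). \tag{7}
$$
*If Assumption 2 holds and $\bar\sigma^2\|C\|\|D\|<2$, then $z_l$ converges exponentially to $z^*$ in (4).*

*Proof.* Given in Appendix A. ∎

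DA-DKF runs $l^*$ subiterations of (6) per sample for each of the two problems. Given positive scalars $\alpha_{\lambda,i}$, $\alpha_{\upsilon,i}$ and $\epsilon_i$, its gains are
$$
D_k=\operatorname{diag}_i\Big\{\frac{\alpha_{\lambda,i}}{\|NP_{i,k|k-1}\|+\epsilon_i}I_n\Big\},\qquad A=\operatorname{diag}_i\{\alpha_{\upsilon,i}\}.
$$
The following is Algorithm 1 of [1] in stacked form. We keep symmetric matrices in place of their half vectorizations, and an index $i$ selects the block held by estimator $i$.

**Algorithm 1 (DA-DKF).** Choose any $\hat x_{i,0}$ and $P_{i,0}>0$. Set $\Theta_{0,l^*}=\Omega$ and $\Upsilon_{0,l^*}=0$. For $k=1,2,\dots$:

1. *Prediction.* Set $\hat x_{i,k|k-1}=F\hat x_{i,k-1}$ and $P_{i,k|k-1}=FP_{i,k-1}F^\top+Q$.
2. *Estimate update.* From $\xi_{k,0}=\hat x_{k|k-1}$ and $\lambda_{k,0}=0$, compute for $l=0,\dots,l^*-1$
$$\lambda_{k,l+1}=\lambda_{k,l}+D_k\mathbb L\xi_{k,l},\qquad \xi_{k,l+1}=C_k(b_k-\mathbb L\lambda_{k,l+1}).$$
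3. *Information rate update.* From $\Theta_{k,0}=\Theta_{k-1,l^*}$ and $\Upsilon_{k,0}=\Upsilon_{k-1,l^*}$, compute for $l=0,\dots,l^*-1$
$$\Upsilon_{k,l+1}=\Upsilon_{k,l}+(A\otimes I_n)\mathbb L\Theta_{k,l},\qquad \Theta_{k,l+1}=N\Omega-\mathbb L\Upsilon_{k,l+1}.$$
4. *Output.* Set $\hat x_{i,k}=\xi_{i,k,l^*}$ and $P_{i,k}=(P_{i,k|k-1}^{-1}+\Theta_{i,k,l^*})^{-1}$.

Following [1], the filter is said to recover the performance of CKF if, for every $i$,
$$
\lim_{k\to\infty}P_{i,k|k-1}=P^*,\qquad \lim_{k\to\infty}\mathbb E\{x_k-\xi_{i,k,l^*}\}=0. \tag{8}
$$
The first limit concerns the covariance matrices computed by the algorithm.

## 4 Stability Analysis

The covariances do not depend on the estimates, so we treat them first (Lemma 2 and Theorem 1). We then compute the mean error (Lemma 3) and show that it vanishes (Theorem 2). The first lemma is a form of [1, Lemma 6].

**Lemma 2.** *Let Assumption 2 hold and $0<\alpha_{\upsilon,i}<2/\bar\sigma^2$ for all $i$. There are an integer $t_0\ge1$ and numbers $\gamma_t\ge1$ for $t\ge t_0$, depending only on $L$ and $A$, such that $\gamma_t\to1$ exponentially and*
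$$
\gamma_{kl^*}^{-1}\Theta^\dagger\le\Theta_{i,k,l^*}\le\gamma_{kl^*}\Theta^\dagger\qquad\text{whenever } kl^*\ge t_0. \tag{9}
$$

*Proof.* Given in Appendix B. ∎

**Remark 1.** When $kl^*<t_0$, the matrix $\Theta_{i,k,l^*}$ need not be positive semidefinite, and the inverse in step 4 can fail to exist (see Section 5). For this reason [1, Remark 7] keeps the covariances positive definite in one of two ways. Either $l^*$ is taken large, or $\Theta_{i,k,l^*}$ is replaced in step 4 by its projection onto the positive semidefinite matrices. We adopt the same convention. By (9), $l^*\ge t_0$ is large enough, and the projection has no effect once $kl^*\ge t_0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\alpha_{\upsilon,i}<2/\bar\sigma^2$ for all $i$, and let $l^*\ge1$ be arbitrary. Suppose that the local covariances of Algorithm 1 remain positive definite, which is automatic if $l^*\ge t_0$ or if the projection is used. Then $P_{i,k|k-1}\to P^*$ exponentially for every $i$.*

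*Proof.* Fix $i$, write $X_k=P_{i,k|k-1}$, and consider $k$ with $kl^*\ge t_0$. Then
$$
X_{k+1}=F(X_k^{-1}+\Theta_{i,k,l^*})^{-1}F^\top+Q .
$$
Let $c_k\ge1$ be the least number with $c_k^{-1}P^*\le X_k\le c_kP^*$, and put $c=\max\{c_k,\gamma_{kl^*}\}$. By (2) and (9),
$$
c^{-1}S^{-1}\le X_k^{-1}+\Theta_{i,k,l^*}\le cS^{-1}.
$$
Invert, multiply by $F$ and $F^\top$, and subtract $FSF^\top=P^*-Q$. This gives
$$
-(1-c^{-1})FSF^\top\le X_{k+1}-P^*\le(c-1)FSF^\top ,
$$
so by (3),
$$
(1-\rho+\rho c^{-1})P^*\le X_{k+1}\le(1-\rho+\rho c)P^*.
$$
By convexity of $x\mapsto1/x$, the factor on the left is at least the reciprocal of the factor on the right. Hence $c_{k+1}\le1-\rho+\rho c$, and therefore
$$
c_{k+1}-1\le\rho(c_k-1)+\rho(\gamma_{kl^*}-1).
$$
Since $\rho<1$ and $\gamma_{kl^*}\to1$ exponentially, $c_k\to1$ exponentially. Finally, $\|X_k-P^*\|\le(c_k-1)\|P^*\|$. ∎

**Remark 2.** The proof needs $X_k>0$ at only one time with $kl^*\ge t_0$, because (9) preserves positivity afterwards. This weaker condition is also necessary for $X_k\to P^*>0$. The argument therefore covers every run of the unmodified algorithm for which the conclusion is true.

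For the estimates, put $\bar F=I_N\otimes F$ and $e_k=\mathbb E\{\hat x_k-\mathbf 1x_k\}$, where $\hat x_k=[\hat x_{1,k};\cdots;\hat x_{N,k}]$.

**Lemma 3.** *If Assumption 2 holds and the local covariances are positive definite, then $e_k=M_ke_{k-1}$, where*
$$
M_k=(I-C_k\mathbb LD_k\mathbb L)^{l^*-1}C_k(B_k-\mathbb LD_k\mathbb L)\bar F. \tag{10}
$$

*Proof.* Given in Appendix C. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\alpha_{\lambda,i}<2/\bar\sigma^2$ and $0<\alpha_{\upsilon,i}<2/\bar\sigma^2$ for all $i$. There is an integer $\bar l^*$, independent of the initial estimates and covariances, such that for every $l^*\ge\bar l^*$ Algorithm 1 is well defined without projection and both limits in (8) hold at an exponential rate.*

*Proof.* Let $B$, $C$ and $D$ be the matrices $B_k$, $C_k$ and $D_k$ with every $P_{i,k|k-1}$ replaced by $P^*$. Define
$$
M(l)=(I-C\mathbb LD\mathbb L)^{l-1}C(B-\mathbb LD\mathbb L)\bar F .
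$$
Since $C\le B^{-1}$, we have $\|C\|\le N\|P^*\|$. Also $\|D\|<2/(\bar\sigma^2N\|P^*\|)$. So Lemma 1 applies with $b=B\bar F$ and $z_0=\bar F$. As $\mathbf 1^\top C^{-1}\mathbf 1=\Theta^\dagger+P^{*-1}=S^{-1}$, it yields
$$
M(\infty):=\lim_{l\to\infty}M(l)=\mathbf 1S\mathbf 1^\top B\bar F=\tfrac1N1_N1_N^\top\otimes SP^{*-1}F .
$$
The factor $SP^{*-1}F$ is the error matrix of the steady-state CKF.

Let $\|\cdot\|_S$ denote the vector norm $\|(I_N\otimes S^{-1/2})e\|$ and also the induced matrix norm. From $S\le P^*$ and (3),
$$
\|M(\infty)\|_S=\|S^{1/2}P^{*-1}FS^{1/2}\|\le\|S^{1/2}P^{*-1/2}\|\,\|P^{*-1/2}FS^{1/2}\|\le\sqrt\rho<1 .
$$
We can therefore choose $\bar l^*\ge t_0$ such that $\|M(l)\|_S<1$ for all $l\ge\bar l^*$. This choice does not involve the initial data.

Now fix $l^*\ge\bar l^*$. By Remark 1 and Theorem 1, the covariances are positive definite and $P_{i,k|k-1}\to P^*$ exponentially. The matrix (10) is continuous in these covariances, so $M_k\to M(l^*)$ as $k\to\infty$. Hence there is $r<1$ with $\|M_k\|_S\le r$ for all large $k$. By Lemma 3, $e_k\to0$ exponentially. ∎

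**Remark 3.** Lemma 3 is not a restatement of the block triangular error system in [1, Lemma 11]. That system is derived by applying the recursion with matrix $I-C_k\mathbb LD_k\mathbb L$ from $l=0$, whereas in general it is valid only from $l=1$. It implies that mean estimates which agree at one time also agree at the next, and this fails in the first example below. Formula (10) treats the first subiteration separately, and the proof above needs no triangular structure.

## 5 Numerical Example

Both examples can be checked by hand. They show that neither the lower bound on $l^*$ in Theorem 2 nor the positivity condition in Theorem 1 can be dropped.

First, take two nodes joined by an edge of weight one, so that $\bar\sigma=2$. Let
$$
F=2,\quad Q=\tfrac45,\quad H_1=1,\quad H_2=0,\quad R_i=1,\quad \alpha_{\upsilon,i}=\tfrac14,\quad \alpha_{\lambda,i}=\tfrac1{16},\quad \epsilon_i=2 .
$$
Then $P^*=4$ and $S=4/5$. Choose $P_{i,0}=4/5$ and $l^*\ge2$. Step 3 returns $\Theta_{i,k,l^*}=1$ exactly, so $P_{i,k|k-1}=4$ for all $k$. With $C=\operatorname{diag}\{8/9,8\}$, $B=I/8$ and $LDL=L/80$, formula (10) becomes
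$$
M_k=M(l^*)=\frac15\begin{bmatrix}1&1-s\\1&1+9s\end{bmatrix},\qquad s=(8/9)^{l^*}.
$$

For $2\le l^*\le7$ we have $s>3/7$, so $\det(I-M(l^*))=(3-7s)/5<0$. The matrix then has positive entries and an eigenvalue above one, and the bias diverges from $e_0=1_2$. For $l^*\ge8$ we have $s<2/5$, and the squared Frobenius norm $(4+16s+82s^2)/25$ is below one. The norm test in the proof of Theorem 2 thus finds the exact threshold $\bar l^*=8$ here. Note also that $M(l^*)$ is invertible and $M(l^*)1_2$ has unequal entries, which confirms Remark 3.

Second, take the path on three nodes with unit weights, so that $\bar\sigma=3$. Let $F=Q=R_i=1$, $H_1=H_2=0$, $H_3=1$, $\alpha_{\upsilon,i}=1/9$ and $l^*=1$. Then $\Theta_{1,1,1}=-1/9$. If $P_{1,0}=8$, then $P_{1,1|0}=9$, and step 4 without projection divides by zero.

## 6 Conclusion

We have reproved the performance recovery theorem for DA-DKF under the original gain conditions, with exponential rates and with detectability in place of observability. One inequality for the steady-state covariance makes both the Riccati recursion and the limiting error matrix contract.

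The argument relies on $Q>0$ and on a fixed undirected graph. Singular process noise and directed or time-varying networks are natural cases to examine next.

## Appendices

### A Proof of Lemma 1

The first step of (6) gives $z_1=C(b-\mathbb LD\mathbb Lz_0)$. For $l\ge1$,
$$
z_{l+1}-z_l=-C\mathbb L(\lambda_{l+1}-\lambda_l)=-C\mathbb LD\mathbb Lz_l ,
$$
which proves (7).

The symmetric matrix $T=C^{1/2}\mathbb LD\mathbb LC^{1/2}$ has its eigenvalues in $[0,2)$, and its kernel is the range of $V=C^{-1/2}\mathbf 1$. So $(I-T)^l$ converges exponentially to the orthogonal projector $V(V^\top V)^{-1}V^\top$. Therefore
$$
(I-C\mathbb LD\mathbb L)^l=C^{1/2}(I-T)^lC^{-1/2}\longrightarrow\mathbf 1(\mathbf 1^\top C^{-1}\mathbf 1)^{-1}\mathbf 1^\top C^{-1}.
$$
Multiplying by $z_1$ and using $\mathbf 1^\top\mathbb L=0$ gives (4). ∎

### B Proof of Lemma 2

Step 3 is never restarted, so $\Theta_{k,l^*}$ is iterate number $t=kl^*$ of (6) with $C=I$, $D=A\otimes I_n$, $b=N\Omega$ and $z_0=\Omega$. By (7),
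$$
\Theta_{i,k,l^*}=\sum_j[W_t]_{ij}\Omega_j,\qquad W_t=(I-LAL)^{t-1}(NI-LAL).
$$
Lemma 1 with block size one, $C=I$, $D=A$, $b=NI$ and $z_0=I$ shows that $W_t\to1_N1_N^\top$ exponentially. Choose $t_0$ so that all entries of $W_t$ are positive for $t\ge t_0$. Let $\gamma_t$ be the largest of these entries and their reciprocals. Then $\gamma_t\to1$ exponentially, and (9) follows because each $\Omega_j\ge0$. ∎

### C Proof of Lemma 3

The matrices $B_k$, $C_k$ and $D_k$ are deterministic. Put $z_l=\mathbb E\{\xi_{k,l}-\mathbf 1x_k\}$. Since the noises have zero mean, (1) and (5) give
$$
z_0=\bar Fe_{k-1},\qquad \mathbb E\{b_k-C_k^{-1}\mathbf 1x_k\}=B_kz_0 .
$$
Subtract $\mathbf 1x_k$ from the primal variable in step 2, use $\mathbb L\mathbf 1=0$, and take expectations. The pair $(z_l,\mathbb E\{\lambda_{k,l}\})$ then satisfies (6) with $C=C_k$, $D=D_k$ and $b=B_kz_0$. As $e_k=z_{l^*}$, formula (7) gives (10). ∎
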